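# On the cost of computing Skolem functions from a constraint solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint solver for a first order structure finds values that satisfy a given formula. Chakraborty and Akshay showed how to compute Skolem functions with one solver call per $\forall^*\exists^*$ block. Each answer enters the next query, so their bound for $k$ blocks is a $k$-fold composition of the solver's bound. For an exponential-time solver, it is a tower of exponentials of height $k$.

We determine how far this bound can be improved. Suppose that queries of size $m$ are answered with values of length at most $R(m)$, where $R(m)/m\ge 1$ is non-decreasing. We compute Skolem functions whose values on inputs of size $n$ have length at most
$$\min\{R^{(k)}(O(n)),\ R(R(2^{O(n)}))\},$$
where $R^{(k)}$ is the $k$-fold iterate and the second term does not depend on $k$. For every computable such $R$ that exceeds a fixed multiple of $m$, we construct an encoding of the random graph on which this bound is attained infinitely often for each $k\ge2$, up to the hidden constants. Running times behave in the same way, up to a polynomial, for constructible solver time bounds of at least $2^{m^2}$. In particular, given a solver with running time $2^{m^{O(1)}}$, triply exponential time always suffices. It can be necessary with three blocks, even for a Skolem function that only selects one of two of its arguments.

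## 1 Introduction

Skolem functions go back to Skolem's 1920 proof of the Löwenheim-Skolem theorem. For a sentence $\forall x_1\exists y_1\forall x_2\exists y_2\,\varphi$, they give $y_1$ as a function of $x_1$, and $y_2$ as a function of $x_1$ and $x_2$. Computing them demands more than finding witnesses, since $y_1$ must be fixed without knowledge of $x_2$. This paper measures the cost of that restriction.

Chakraborty and Akshay [3] proved that computable Skolem functions can be synthesized for all formulas over a computable structure exactly when its elementary diagram is decidable. They also gave a quantitative version. Suppose a solver answers queries of size $m$ in time $T(m)$ with an answer of size $S(m)$. Calling it once per block leads to the recurrence $s_{i+1}=s_i+S(s_i)$ for sizes, and to total time $\sum_i T(s_i)$. They left open the synthesis of more succinct interpretations. We know of no later improvement of this recurrence for general structures, and of no matching lower bound.

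Iterating a bound on witnesses once per quantifier is a classical technique, developed for decision procedures by Ferrante and Rackoff [6]. Debruille [5] relates short witnesses to short Skolem functions in groups, but uses families of bounds closed under composition, so the number of compositions plays no role. Akshay et al. [1] give exponential upper and lower bounds on Skolem circuits for quantifier-free Presburger specifications, which have one block. In the Boolean setting, Juba and Meel [9] show that early choices made by certain sequential algorithms can make later Skolem functions exponentially large. Small Skolem functions exist in their examples, whereas our lower bounds apply to every choice of Skolem functions.

We address the following questions. Here $R$ bounds the length of each value returned by the solver and obeys the monotonicity conditions of Section 2.

- Is repeated composition ever necessary? It is. For computable $R$ above a fixed linear function and $k\ge 2$, a specially constructed encoding of the random graph forces values of length $\min\{R^{(k)}(n),R(R(2^n))\}$ on inputs of size $O(kn)$, for infinitely many $n$. For constructible time bounds of at least $2^{m^2}$, we also prove the corresponding time bound for a Skolem function that outputs one of its own arguments (Theorem 1).
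- Can the cost keep growing with $k$? It cannot. One algorithm meets both terms of this minimum, up to a constant factor in $n$, on every structure with a solver (Theorem 6).
- Does the characterization in [3] have a resource-bounded version? For structures with at least two elements and an elementarily decidable universe, Skolem functions can be evaluated in elementary time, uniformly in the formula, exactly when constraints can be solved in elementary time (Corollary 10).

For fixed $k\ge2$, the results compare with [3] as follows.

| Solver | Recurrence of [3] | Optimal worst-case bound |
|---|---|---|
| Answers of total length $O(m^c)$, rational $c\ge2$ | length $O(n^{c^k})$ | length $n^{(c-1)^k}$, up to logarithmic factors |
| Exponential time | tower of height $k$ | tower of height $\min\{k,3\}$ |
| $r$-fold exponential time | tower of height $kr$ | tower of height $\min\{kr,2r+1\}$ |

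Several ingredients are borrowed. The lower bound names witnesses by formulas, as in Henkin's construction. It also uses padding and delayed witnesses, which are familiar from feasible and punctual model theory [2, 10]. The upper bound combines the expansion of universal quantifiers, as in QBF solving [8], with a budget rule in the spirit of doubling in online algorithms [4].

## 2 Preliminaries

The universe of a structure $\mathfrak M$ is a set of non-empty binary strings. We write $|a|$ for the length of a string and $\|\mathbf a\|$ for the total length of a tuple. Formulas are strings over a fixed finite alphabet, with variables indexed in binary. A *query* is a formula, possibly with quantifiers and free variables, that may use elements of $\mathfrak M$ as constants. Such constants are written out in full between delimiters.

Logarithms are to base 2. We write $\mathsf{TM}_e$ for the $e$-th Turing machine in a standard numbering, so that $t$ steps of $\mathsf{TM}_e$ can be simulated in time polynomial in $t$, $\log(e+2)$ and the input length.

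**Solvers.** An *$(R,T)$-solver* for $\mathfrak M$ is a deterministic Turing machine that halts within $T(m)$ steps on strings of length at most $m$. It rejects strings that are not queries, so in particular it decides membership in the universe. On a query, it either correctly reports unsatisfiability or returns a satisfying assignment in which each value has length at most $R(m)$. Bounds on the total length of the answer are treated in Corollary 11.

Throughout, $R$ and $T$ are integer-valued, $m\le R(m)\le T(m)$, and both $R(m)/m$ and $T(m)$ are non-decreasing. Let $R^{(i)}$ denote the $i$-fold iterate of $R$. For positive integers $c$ we have $cR(m)\le R(cm)$, and hence by induction
$$c\,R^{(i)}(m)\le R^{(i)}(cm).\tag{1}$$

**Skolem functions.** Let $\xi\equiv\forall \mathbf X_1\exists \mathbf Y_1\cdots\forall \mathbf X_k\exists \mathbf Y_k\,\varphi$ with $\varphi$ quantifier-free. We say that $\xi$ has $k$ *blocks*. Free variables, if any, are treated as part of $\mathbf X_1$. Let $\varphi_i$ be the part of $\xi$ that follows $\exists\mathbf Y_i$, and put
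$$\gamma_i(\mathbf X_1,\mathbf Y_1,\dots,\mathbf X_i,\mathbf Y_i)\ \equiv\ (\exists \mathbf Y_i\,\varphi_i)\Rightarrow\varphi_i .$$
Whatever values its other variables have, some value of $\mathbf Y_i$ satisfies $\gamma_i$.

An *input* is a tuple $\mathbf a=(\mathbf a_1,\dots,\mathbf a_k)$ of values for $\mathbf X_1,\dots,\mathbf X_k$. An *interpretation* for $\xi$ consists of functions $\mathbf F_1,\dots,\mathbf F_k$ such that, on every input, the values $\mathbf b_i=\mathbf F_i(\mathbf a_1,\dots,\mathbf a_i)$ satisfy all the $\gamma_i$. This is the notion of $\mathfrak M$-interpretation in [3], stated block by block. If $\xi$ is true in $\mathfrak M$, these values always satisfy $\varphi$.

An *instance* is a pair $(\xi,\mathbf a)$, and its *size* is $|\xi|+\|\mathbf a\|$. An *evaluator* is a Turing machine that reads instances and, for each $\xi$, computes an interpretation for $\xi$. Hard-wiring $\xi$ into an evaluator solves the synthesis problem of [3].

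**The random graph.** Graphs are undirected and loop-free, with edge relation $E$. A graph has the *extension property* if, for all disjoint finite vertex sets $A$ and $B$, some vertex outside $A\cup B$ is adjacent to all of $A$ and none of $B$. Up to isomorphism there is one countable graph with this property, called the *random graph* or Rado graph [11].

## 3 An illustrative example

Any two vertices of the random graph have a common neighbour. It therefore satisfies
$$\forall y_0\forall x_1\exists y_1\cdots\forall x_k\exists y_k\ \bigwedge_{i=1}^k\big(E(y_{i-1},y_i)\wedge E(x_i,y_i)\big).$$
Suppose the vertices are encoded so that a solver has $R(m)=2^m$, and let the inputs have length $n$. The method of [3] first obtains $y_1$, whose length may be exponential in $n$. The next query contains $y_1$, so $y_2$ may be doubly exponential, and so on.

One query containing all the inputs would give all the $y_i$ with exponential length. This does not define Skolem functions, because the resulting $y_1$ may depend on $x_2$. We may, however, ask for $y_1$ together with a reply to *every* continuation of total length at most $\ell$. That query reveals nothing about the actual continuation, and its size is exponential in $\ell$.

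A query of size $m$ can thus prepare for about $\log m$ further input bits. If slightly more bits arrive, we need a new query. It contains a value of length $R(m)$ and returns values of length about $R(R(m))$. Since $m$ is then at most exponential in the input length, this suggests the bound $R(R(2^{O(n)}))$.

## 4 Problem statement

Consider all structures that have an $(R,T)$-solver. We ask two questions.

1. For a fixed formula with $k$ blocks, what bounds on the lengths of values and on running time can be guaranteed for some interpretation?
2. What can be guaranteed in terms of the instance size alone, when the formula is part of the instance?

The answers are expressed through the function
$$\Phi_k(n)=\min\{R^{(k-1)}(n),\ R(2^n)\},$$
which describes the size of the largest query needed. The associated length is $R(\Phi_k(n))$, and the associated time is $T(\Phi_k(n))$.

## 5 Hardness of computing Skolem functions

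For $k\ge2$, let $\xi_k$ be the $k$-block sentence
$$\forall y_0\forall x_1\exists y_1\ \cdots\ \forall x_{k-1}\exists y_{k-1}\ \forall x_k\forall u\,\exists y_k\exists v\ \psi_k,$$
where
$$\psi_k\equiv\bigwedge_{i=1}^k\big(E(y_{i-1},y_i)\wedge E(x_i,y_i)\big)\wedge\big(E(y_{k-1},u)\Rightarrow v=u\big)\wedge\big(\neg E(y_{k-1},u)\Rightarrow v=y_0\big).$$
It is true in the random graph and has size $O(k\log k)$. The Skolem function for $v$ always returns one of its arguments $u$ and $y_0$.

**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Suppose that $R(m)\ge\kappa m$ and $T(m)\ge2^{m^2}$, and that $R(m)$ and $T(m)$ are computable in time $T(m)^{O(1)}$. Then some computable copy $\mathfrak G$ of the random graph has an $(R,T^{O(1)})$-solver and satisfies the following.*

1. *Let $k\ge2$, and fix any interpretation for $\xi_k$, computable or not.*
   - *For infinitely many $n$, the value of $y_k$ has length at least $R(\Phi_k(n))$ on some instance of size $O(kn)$.*
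   - *Every Turing machine computing the Skolem function for $v$ takes more than $T(\Phi_k(n))$ steps on some instance of size $O(kn)$, for infinitely many $n$.*
2. *Suppose also that $R(m)\ge m^{1+\delta}$ for some $\delta>0$. For every evaluator there are infinitely many $n$ such that, on some instance of size $O(n)$, it returns a value of length at least $R(R(2^n))$ and takes time $T(R(2^n))^{\Omega(1)}$.*

A suitable $T$ exists for every computable $R$: add $2^{m^2}$, $R(m)$ and the time needed to compute $R(1),\dots,R(m)$.

We build $\mathfrak G$ out of the solver's own answers. This requires a way to answer queries before the graph is complete, which the standard decision procedure for the random graph provides (see [7]).

**Answering queries on finite graphs.** Suppose the constants and free variables of a formula $\theta$ are assigned vertices of a finite graph $H$. We define $H\Vdash\theta$ by recursion. Atomic formulas are evaluated in $H$, connectives have their usual meaning, and $\forall$ abbreviates $\neg\exists\neg$. Finally, $H\Vdash\exists z\,\theta$ if $H'\Vdash\theta$ for some value of $z$ in some $H'$, where $H'$ is obtained from $H$ by adding at most one vertex with arbitrary incident edges.

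Let $\theta$ be a query, and let $H_0$ be a graph on its constants. A *plan* for $\theta$ consists of a finite graph $H$ having $H_0$ as an induced subgraph, and an assignment of the free variables, such that $H\Vdash\theta$. We require each *new* vertex, meaning each vertex outside $H_0$, to be the value of a free variable. New vertices are numbered $1,2,\dots$, and plans are ordered lexicographically by their descriptions.

**Lemma 2.** *(a) If $H$ is a finite induced subgraph of a graph $G$ with the extension property, then $H\Vdash\theta$ iff $G\models\theta$.*

*(b) Given $H_0$ and a query of size $m$, one can find its first plan, or determine that there is none, in time $2^{O(m^2)}$.*

*Proof.* Part (a) is an induction on $\theta$. In the existential case, a witness in $G$ gives a suitable $H'$. Conversely, the extension property embeds every $H'$ into $G$ over $H$.

For (b), a plan has at most $m$ vertices, so there are $2^{O(m^2)}$ candidates. The recursion for $\Vdash$ has depth at most $m$ and uses graphs with at most $2m$ vertices. It branches $2^{O(m)}$ ways at each step. ∎

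**The graph $\mathfrak G$.** Fix a polynomial-time, prefix-free binary code $\langle\cdots\rangle$ for tuples of strings and binary numbers. We require that it does not shorten its argument and lengthens it by at most a constant factor. Choose $\kappa\ge2$ so that $1\langle\theta,j\rangle$ has length at most $\kappa|\theta|$ whenever $1\le j\le|\theta|$. There are three kinds of vertices.

- An *atom* is a string that begins with $00$.
- A *probe* is a string $01\langle e,\mathbf a,\tau\rangle$, where $e,\tau\in\mathbb N$ and $\mathbf a$ is a tuple of atoms.
- Let $\theta$ be a query whose constants are vertices, and suppose it has a plan over the graph induced on those constants. For each new vertex $j$ of its first plan, the string $1\langle\theta,j\rangle$, padded with zeros to length exactly $R(|\theta|)$, is a *node* of $\theta$. The *rank* of this node is $|\theta|$, and its *parents* are the constants of $\theta$.

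The edges are exactly those given by the following two rules.

- **(E1)** The nodes of $\theta$ are joined to each other and to their parents as in the first plan for $\theta$.
- **(E2)** Let $y$ be a node, and let $p=01\langle e,\mathbf a,\tau\rangle$ be a probe that is not a parent of $y$. They are joined unless $\mathsf{TM}_e$, run on $(\mathbf a,p)$, halts within $T(|y|)$ steps with output $p$.

This is a definition by induction on length. A parent of a node of rank $m$ has length less than $m$, and $m<R(m)$. Hence the graph on strings shorter than $L$ determines the nodes of length $L$ and their plans. The rules never conflict. Two nodes cannot be parents of each other, nodes of the same query have equal length, and (E2) concerns only pairs outside the scope of (E1).

**Lemma 3.** *$\mathfrak G$ is a computable copy of the random graph and has an $(R,T^{O(1)})$-solver.*

*Proof.* By construction, the constants and nodes of a query induce a copy of its first plan. Let $A$ and $B$ be disjoint finite sets of vertices. Consider the quantifier-free query saying that $z$ lies outside $A\cup B$ and is adjacent to all of $A$ and none of $B$. It has a plan, and the resulting node is such a vertex. So $\mathfrak G$ has the extension property.

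By Lemma 2(a), a query is satisfiable in $\mathfrak G$ iff it has a plan. In that case the first plan gives a satisfying assignment by constants and nodes of the query. If the query has size $m$, these values have length at most $R(m)$.

It remains to find this plan. Decode the queries contained in the constants, then the queries contained in their constants, and so on. The queries decoded directly from a query have total size smaller than its own, so by induction at most $m$ queries arise. Process them from the innermost outwards.

For each query, check that its constants are vertices and compute the edges between them. This uses the plans already found, values of $R$ and $T$ at arguments at most $m$, and simulations of at most $T(m)$ steps for (E2). Then apply Lemma 2(b). Malformed strings are rejected along the way. The total time is $T(m)^{O(1)}$. The solver also decides the vertex set and the edge relation, so $\mathfrak G$ is computable. ∎

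**Forcing long values.** We next record the atoms involved in the creation of a vertex. Put $K(a)=\{a\}$ for an atom and $K(p)=\emptyset$ for a probe. For a node $y$, let $K(y)$ be the union of the sets $K(c)$ over the parents $c$ of $y$. The parents of a node have total length at most its rank. By induction, $|K(c)|\le|c|$ for every vertex $c$, and $|K(y)|\le\operatorname{rank}(y)$ for every node $y$.

**Lemma 4.** *Let $y$ be an atom or a node, and let $x$ be an atom outside $K(y)$. Every common neighbour of $x$ and $y$ is a node of rank at least $|y|$.*

*Proof.* Let $z$ be a common neighbour. All edges at an atom come from (E1), so $z$ is a node with parent $x$. Thus $x\in K(z)$.

Neither $y$ nor $z$ is a probe, so the edge between them also comes from (E1). If $z$ were a parent of $y$, or if both were nodes of the same query, we would have $x\in K(z)\subseteq K(y)$. Hence $y$ is a parent of $z$, and $\operatorname{rank}(z)\ge|y|$. ∎

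**Lemma 5.** *Fix $k\ge2$, an interpretation for $\xi_k$, and $s\ge2$. There are integers $m_1,\dots,m_{k-1}$ with $m_1\ge s$ and $m_{i+1}\ge R(m_i)$, and a tuple $\mathbf a$ of atoms for $(y_0,x_1,\dots,x_k)$, such that*
$$s\le\|\mathbf a\|\le s+O\Big(\sum_{i<k}\log m_i\Big).$$
*Moreover, with $q=R(m_{k-1})$, the following hold.*

*(a) For every value of $u$, the value of $y_k$ has length at least $R(q)$.*

*(b) For every $e$ there is a probe $p$ of length $O(\|\mathbf a\|+\log m_{k-1}+\log(e+2))$ such that $\mathsf{TM}_e$, run on $(\mathbf a,p)$, does not output the value of $v$ within $T(q)$ steps.*

*The hidden constants are absolute.*

*Proof.* Give $y_0$ the value $b_0=0^s$. For $i=1,\dots,k$, give $x_i$ a shortest atom $a_i$ outside $K(b_{i-1})$. For $i<k$, let $b_i$ be the value that the interpretation then gives to $y_i$. It does not depend on later inputs.

Since $\xi_k$ is true, $b_i$ is a common neighbour of $a_i$ and $b_{i-1}$. By Lemma 4 it is a node of some rank $m_i\ge|b_{i-1}|$, and its length is $R(m_i)$. This gives the inequalities on the $m_i$, and $|b_{k-1}|=q$. One more application of Lemma 4 gives (a).

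We have $|a_1|\le3$. There are more than $m_i$ atoms of length $\lfloor\log m_i\rfloor+3$, while $|K(b_i)|\le m_i$. Hence $|a_{i+1}|\le\log m_i+3$, which gives the bound on $\|\mathbf a\|$.

For (b), note that $b_{k-1}$ has at most $m_{k-1}$ parents. Choose $\tau\in\{0,\dots,m_{k-1}\}$ so that $p=01\langle e,\mathbf a,\tau\rangle$ is not among them. Suppose $\mathsf{TM}_e$ halts on $(\mathbf a,p)$ within $T(q)$ steps.

- If it outputs $p$, then by (E2) there is no edge between $b_{k-1}$ and $p$. The value of $v$ is then $b_0\ne p$.
- If it outputs anything else, then that edge is present. The value of $v$ is then $p$.

In both cases the output is wrong. ∎

*Proof of Theorem 1.* The solver is given by Lemma 3.

For part 1, fix $e$ and apply Lemma 5 with $s\ge|\xi_k|+\log(e+2)$. Put $n=\max\{s,\lfloor\log m_{k-1}\rfloor\}$. The instance with input $(\mathbf a,p)$ has size $O(kn)$. If $n=s$, then $q\ge R^{(k-1)}(n)$. Otherwise $m_{k-1}\ge2^n$, and $q\ge R(2^n)$. In either case $q\ge\Phi_k(n)$, so Lemma 5 gives both bounds. Since $s$ can be arbitrarily large, so can $n$.

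For part 2, fix an evaluator. Let $\mathsf{TM}_e$ be the machine that, given $k+2$ strings, builds $\xi_k$, runs the evaluator and prints the value of $v$. Apply Lemma 5 to the evaluator's interpretation for $\xi_k$, with $s=2$ and $k$ large. Put $n=\lfloor\log m_{k-1}\rfloor$.

Since $\log m_{i+1}\ge(1+\delta)\log m_i$, we have $\sum_{i<k}\log m_i=O(n)$, and $n$ grows at least exponentially in $k$. The instance therefore has size $O(n)$, with a constant independent of $k$. As $q\ge R(2^n)$, Lemma 5(a) gives the length bound. By Lemma 5(b), $\mathsf{TM}_e$ takes more than $T(q)\ge 2^n$ steps. Its running time is polynomial in $n$ and in the evaluator's running time, which gives the time bound. ∎

The time bound for $v$ is not caused by the cost of printing long names. In Lemma 5(b), the machine reads only atoms and a probe, and has to return one of them. The bound thus survives any renaming of the nodes, including removal of the padding.

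## 6 A matching algorithm

**Theorem 6.** *If $\mathfrak M$ has an $(R,T)$-solver, then it has an evaluator with the following property. On an instance of size at most $n$ whose formula $\xi$ has $k$ blocks, it returns values of length at most $R(q)$ in time $T(q)^{O(1)}$, where*
$$q=\min\{R^{(k-1)}(C_\xi\, n),\ R(2^{Cn})\}.$$
*The constant $C_\xi$ depends only on $\xi$. Neither $C$ nor the exponent in the time bound depends on $\xi$.*

For fixed $\xi$ we have $q\le\Phi_k(O(n))$, which matches part 1 of Theorem 1. For all $\xi$ we have $q\le R(2^{Cn})$, which matches part 2.

We process the blocks in rounds. The *history* in round $i$ is $h=(\mathbf a_1,\mathbf b_1,\dots,\mathbf b_{i-1},\mathbf a_i)$. An *$\ell$-continuation* is a sequence $w=(\mathbf a_{i+1},\dots,\mathbf a_j)$ of values for $\mathbf X_{i+1},\dots,\mathbf X_j$, where $i\le j\le k$ and $\|w\|\le\ell$. The empty sequence is the case $j=i$.

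A *table* for $(h,\ell)$ assigns a value of $\mathbf Y_j$ to each such $w$. We require that $h$, $w$ and the values assigned to the prefixes of $w$, including $w$ itself, together satisfy $\gamma_j$.

**Lemma 7.** *There is an integer $g=O(|\xi|^3)$ such that, for every $h$ and $\ell$, a table exists and is obtained from one query of size at most $\|h\|+g8^\ell$.*

*Proof.* Introduce a fresh copy $\mathbf Y_w$ of $\mathbf Y_j$ for each continuation $w=(\mathbf a_{i+1},\dots,\mathbf a_j)$. For each $w$, take $\gamma_j$ and substitute the entries of $w$ for $\mathbf X_{i+1},\dots,\mathbf X_j$. Also substitute, for $\mathbf Y_i,\dots,\mathbf Y_j$, the copies that belong to the corresponding prefixes of $w$.

Form the conjunction of these formulas. Add equations setting $\mathbf X_1,\mathbf Y_1,\dots,\mathbf X_i$ to the entries of $h$, and quantify these variables existentially. In this way $h$ is written only once.

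The solutions of this query are exactly the tables. One exists, since we can choose the $\mathbf Y_w$ in order of increasing $j$, and $\gamma_j$ can always be satisfied by the choice of $\mathbf Y_j$.

At most $4^\ell$ tuples of non-empty binary strings have total length at most $\ell$. So there are at most $k4^\ell$ continuations. Each contributes a conjunct of size $O(|\xi|(\ell+|\xi|))$, and the bound follows. ∎

*Proof of Theorem 6.* The evaluator stores its most recent table, together with the round $i$ and the parameter $\ell$ for which it was made. In round $j=1,\dots,k$ it does the following.

1. If a table is stored and $\|(\mathbf a_{i+1},\dots,\mathbf a_j)\|\le\ell$, it outputs the entry for this continuation as $\mathbf b_j$.
2. Otherwise, let $h$ be the current history and put $P=\|h\|+1$. It sets $\ell=\lfloor\log_8P\rfloor$ and obtains a new table for $(h,\ell)$. It outputs the entry for the empty continuation as $\mathbf b_j$.

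The value $\mathbf b_j$ depends only on $\xi$ and $\mathbf a_1,\dots,\mathbf a_j$. When step 1 applies, all of $\mathbf b_i,\dots,\mathbf b_j$ come from the same table. So $\gamma_j$ holds after either step, and the evaluator computes an interpretation.

Suppose step 2 is executed $t\le k$ times, with values $P_1\le\dots\le P_t$. By Lemma 7, the $s$-th table query has size at most $q_s=2gP_s$. The first history consists of inputs only. The history for query $s+1$ consists of inputs and at most $|\xi|$ values, each of length at most $R(q_s)$. With $D=4g|\xi|$, we obtain
$$q_1\le Dn,\qquad q_{s+1}\le2g\big(n+|\xi|R(q_s)\big)\le D\max\{n,R(q_s)\}.\tag{2}$$
By (1), (2) and induction, $q_s\le R^{(s-1)}(D^sn)$. Hence $q_t\le R^{(k-1)}(C_\xi n)$ with $C_\xi=D^k$.

For the second bound, suppose first that $t\ge2$. The last query was made because the actual continuation was too long for the preceding table. Thus $n\ge\lfloor\log_8P_{t-1}\rfloor+1$, and so $P_{t-1}<8^n$. By (2) and (1),
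$$q_t\le D\,R(2g8^n)\le R(2gD8^n).$$
Since $2gD=O(n^7)$, this is at most $R(2^{Cn})$ for an absolute constant $C$. If $t=1$, the same bound follows from $q_1\le Dn$.

We have shown that $q_t\le q$, so all values have length at most $R(q)$. Building a table query requires a list of the elements of length at most $\ell$. This takes $O(q)$ membership tests, each a solver call of size at most $q$. All remaining work is polynomial in $q$ and $R(q)$. The total time is $T(q)^{O(1)}$. ∎

The evaluator does not need to know $R$ or $T$.

Theorem 1 gives its lower bounds for infinitely many $n$. The next result identifies the length that can be forced for *all* $n$. For exponential $R$ and $k\ge3$ it is smaller, so that restriction cannot be removed.

**Proposition 8.** *(a) If $\mathfrak M$ has an $(R,T)$-solver, every $\xi$ has a computable interpretation such that, for infinitely many $n$, all inputs of length at most $n$ receive values of length at most $R(2^{O(n)})$.*

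*(b) Over $\mathfrak G$, for $k\ge2$ and every $n\ge2$, every interpretation for $\xi_k$ returns a value of length at least $\min\{R^{(k)}(n),R(2^n)\}$ on some input of length $O(kn)$.*

*Proof.* For (a), assign values to partial inputs $(\mathbf a_1,\dots,\mathbf a_i)$ in stages. At each stage, choose $n$ larger than before, so that $2^n$ exceeds $|\xi|$ and the total length of the values assigned so far. Form a query as in Lemma 7, with a copy of $\mathbf Y_i$ and a conjunct $\gamma_i$ for each unassigned partial input of length at most $n$. Values assigned earlier appear as constants. This query is satisfiable by the same argument as before, and it has size $2^{O(n)}$. So the claimed bound holds for the $n$ chosen at every stage.

For (b), follow the proof of Lemma 5 with $s=n$, and give $u$ the value $00$. If $m_i\le2^n$ for all $i<k$, the input has length $O(kn)$ and the value of $y_k$ has length at least $R^{(k)}(n)$. Otherwise, take the first $i$ with $m_i>2^n$ and replace all inputs after $x_i$ by $00$. The input again has length $O(kn)$, and the value of $y_i$ has length $R(m_i)\ge R(2^n)$. ∎

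## 7 Applications and complexity

Let $\exp_0(n)=n$ and $\exp_{r+1}(n)=2^{\exp_r(n)}$.

**Corollary 9.** *Let $r\ge1$, and put $h_k=\min\{kr,2r+1\}$.*

*(a) Every structure with a solver running in time $\exp_r(m^{O(1)})$ has an evaluator running in time $\exp_{2r+1}(O(n))$. On a fixed formula with $k$ blocks, it runs in time $\exp_{h_k}(n^{O(1)})$.*

*(b) Some copy of the random graph has such a solver, and yet for every $k\ge2$, computing any Skolem function for $v$ in $\xi_k$ takes time $\exp_{h_k}(\Omega(n))$ for infinitely many input lengths $n$.*

*Proof.* For (a), apply Theorem 6 with $R(m)=T(m)=\exp_r(am^a)$ for a large integer $a$. The two terms in $q$ give running times $\exp_{kr}(n^{O(1)})$ and $\exp_{2r+1}(O(n))$.

For (b), apply Theorem 1 with $R(m)=T(m)=\exp_r(\kappa m^2)$. Then $\Phi_2(n)=R(n)$, so $T(\Phi_2(n))\ge\exp_{2r}(n)$. For $k\ge3$ we have $\Phi_k(n)=R(2^n)$, so $T(\Phi_k(n))\ge\exp_{2r+1}(n)$. ∎

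A running time is *elementary* if it is bounded by $\exp_r(n)$ for some fixed $r$. When the formula is part of the instance, the recurrence of [3] gives no elementary bound even for an exponential-time solver. Corollary 9 does, and so their characterization carries over to elementary time.

**Corollary 10.** *Let $\mathfrak M$ have at least two elements and a universe decidable in elementary time. Then $\mathfrak M$ has an elementary-time evaluator iff it has an elementary-time solver.*

*Proof.* A solver gives an evaluator by Corollary 9(a). Conversely, write a query as $\theta(\mathbf a,\mathbf Z)$, where $\mathbf a$ lists its constants. Evaluating the first block of a prenex form of $\forall\mathbf X\exists\mathbf Z\,\theta(\mathbf X,\mathbf Z)$ at $\mathbf X=\mathbf a$ gives a satisfying assignment if there is one.

To decide whether there is one, we use the selector sentence from [3]. Put $\eta\equiv\exists\mathbf Z\,\theta(\mathbf X,\mathbf Z)$, and evaluate the first block of a prenex form of
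$$\forall\mathbf X\forall z_1\forall z_2\exists v\,\big((v=z_1\wedge\eta)\vee(v=z_2\wedge\neg\eta)\big)$$
at $\mathbf a$ and two fixed distinct elements. In both evaluations, later inputs are set to a fixed element. All these steps take elementary time. ∎

**Bounds on the whole answer.** A bound $S$ on the total length of the answer, as used in [3], also bounds each value, so Theorem 6 applies. For polynomial $S$, the distinction between the two measures changes the optimal exponent.

**Corollary 11.** *Let $c\ge2$ be rational, and suppose $\mathfrak M$ has a solver whose answers have total length $O(m^c)$. Then every formula with $k$ blocks has a computable interpretation with values of length $n^{(c-1)^k}(\log n)^{O(1)}$. For some such $\mathfrak M$, the exponent $(c-1)^k$ cannot be lowered for any $k\ge2$.*

*Proof.* Fix the formula. In round $i$, with history $h$, put $P=\|h\|+2$. Ask for $P$ copies of $\mathbf Y_i$, each satisfying $\gamma_i$, writing $h$ only once. The query has size $O(P\log P)$. The shortest of the $P$ tuples returned therefore has length $O(P^{c-1}\log^cP)$, and we output it. Iterating over $k$ rounds gives the upper bound.

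For the lower bound, use Theorem 1 with $R(m)=\kappa m\lceil m^{c-2}\rceil$. Answers have total length at most $mR(m)=O(m^c)$. For large $n$ we have $R(\Phi_k(n))=R^{(k)}(n)\ge n^{(c-1)^k}$. ∎

Finally, the worked example in [3] has a linear solver bound $Am$ and yields a factor $A^k$. When the linear bound applies to each value, this factor is necessary.

**Corollary 12.** *Let $A\ge\kappa$ be an integer, let $R(m)=Am$, and let $k\ge2$. Suppose an interpretation for $\xi_k$ over $\mathfrak G$ has values of length at most $\Lambda n$ on all inputs of sufficiently large length $n$. Then $\Lambda\ge A^k$.*

*Proof.* Apply Lemma 5 with $s$ large, give $u$ the value $00$, and write $m=m_{k-1}$. The input has length $n=s+O(k\log m)$, and the value of $y_k$ has length at least $A^2m\ge A^ks$. From $A^2m\le\Lambda n$ we get $m=O(s)$, and hence $n=s+O(\log s)$. Letting $s$ grow in $A^ks\le\Lambda n$ gives the claim. ∎

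## 8 Conclusion

In the worst case, each quantifier block costs one more application of the solver's size bound, until the length reaches $R(R(2^{\Theta(n)}))$. Further blocks then cost nothing more. The cost comes from having to fix each value before the later inputs are known.

Our time lower bounds assume $T(m)\ge2^{m^2}$, and we leave faster solvers open. All our lower bounds use an encoding built for the purpose. Structures with definable Skolem functions, such as Presburger arithmetic and the real algebraic numbers, behave differently: for a fixed formula, one query of linear size suffices under every encoding. It would be interesting to characterize the structures that, like the random graph, have an encoding attaining the worst case.

## References

1. S. Akshay, A. R. Balasubramanian, S. Chakraborty and G. Zetzsche. Presburger functional synthesis: complexity and tractable normal forms. *KR*, 2025. arXiv:2508.07207.
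2. D. Cenzer and J. Remmel. Polynomial-time versus recursive models. *Annals of Pure and Applied Logic* 54, 1991.
3. S. Chakraborty and S. Akshay. On synthesizing computable Skolem functions for first order logic. *MFCS*, 2022. doi:10.4230/LIPIcs.MFCS.2022.30.
4. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News* 37(4), 2006.
5. C. Debruille. Elementarily bounded groups. arXiv:2612.32379, 2026.
6. J. Ferrante and C. W. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, Springer, 1979.
7. E. Grandjean. Complexity of the first-order theory of almost all finite structures. *Information and Control* 57, 1983.
8. M. Janota and J. Marques-Silva. Expansion-based QBF solving versus Q-resolution. *Theoretical Computer Science* 577, 2015.
9. B. Juba and K. S. Meel. The limitations and power of NP-oracle-based functional synthesis techniques. arXiv:2512.20572, 2025.
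10. I. Kalimullin, A. Melnikov and K. M. Ng. Algebraic structures computable without delay. *Theoretical Computer Science* 674, 2017.
11. R. Rado. Universal graphs and universal functions. *Acta Arithmetica* 9, 1964.
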